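# Generic Convergence of a Projected Quasi-Newton Method for Full-Rank Nonnegative Least Squares, with Updates Skipped on Very Short Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected quasi-Newton method of Kim, Sra and Dhillon for nonnegative least squares uses an exact set of fixed variables, non-diagonal scaling, and Armijo backtracking along the projection arc. It can converge to a non-optimal point. We determine how exceptional this is when $A\in\mathbb R^{m\times n}$ has full column rank and the BFGS update is skipped on steps below an arbitrarily small threshold. Consider the pairs $(\sigma,b)$ of initial trial step and right-hand side. Outside a set of Hausdorff dimension at most $m+\Gamma<m+1$, the method converges, identifies the active set, and has an eventually linear rate. The number $\Gamma$ is determined by the backtracking factor and a bound on the condition numbers of the scaling matrices, and the dimension bound is attained whenever $\Gamma>0$. With the identity as initial scaling and any fixed $\sigma\le2$, the method converges for almost every $(A,b)$. Without skipping, we prove almost sure convergence when the initial trial step is redrawn at every iteration.

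## 1 Introduction

Many models are linear in parameters that cannot be negative. Fitting such a model to observations $b\in\mathbb R^m$ leads to the nonnegative least squares (NNLS) problem

$$\text{minimize } f(x)=\tfrac12\|Ax-b\|^2\quad\text{subject to } x\ge0. \tag{1.1}$$

We assume throughout that $A\in\mathbb R^{m\times n}$ has full column rank, so that (1.1) has a unique solution $x^*$.

Kim, Sra and Dhillon [10] proposed the method PQN-NNLS for this problem. It fixes the variables that are zero and have a positive partial derivative, takes a scaled gradient step in the others, and projects. Their main theorem asserts that every limit point is optimal. Its proof passes to the limit in a strict inequality (Lemma 4 of [10]), and the assertion is false in the stated generality. A variable can approach zero without reaching it, and then force ever shorter steps. This paper asks how often that happens.

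### 1.1 Previous approaches

Projection methods for bound constraints fall into three groups.

The first uses no off-diagonal scaling. Backtracking along the projection arc then converges on every instance of (1.1) [2, 4], but the method uses little curvature information.

The second allows non-diagonal scaling and changes the method near the boundary. Bertsekas [3] recognized that the exact fixed set is discontinuous in $x$, and enlarged it by a tolerance. Such tolerances also underlie the complexity results of Wu and Xie [17] and Xie and Wright [18], and the active-set method with quasi-Wolfe search of Ferry, Gill, Wong and Zhang [6]. Neumaier, Azmi and Kimiaei [12] develop a different scheme with a search along bent paths.

The third keeps the exact fixed set and plain backtracking, as in [10]. A later paper of the same authors [11] treats a related method with a different Armijo test; we neither use nor examine its analysis. We know of no earlier result on the size of the set of inputs on which the method of [10] fails.

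### 1.2 Contributions

We keep the fixed set, the search direction and the Armijo rule of [10]. Our main result (Theorem 1) assumes in addition that the BFGS update is skipped on very short steps. For every $A$, starting point and initial scaling, the method then converges at an eventually linear rate, unless $(\sigma,b)$ lies in a set of Hausdorff dimension at most $m+\Gamma<m+1$. There is no restriction on the backtracking factor or the conditioning. Theorem 4 shows that this dimension is attained whenever $\Gamma>0$.

Theorem 2, under the same skipping rule, fixes all algorithmic parameters, with $S^0=I$ and $\sigma\le2$, and gives convergence for almost every $(A,b)$. Theorem 3 drops the skipping rule and holds for every $b$, but redraws $\sigma$ at each iteration.

One case remains open: a fixed $\sigma$ with an update after every step, from a general $S^0$.

### 1.3 Summary

Section 2 describes the method and proves the convergence theorems. Section 3 proves sharpness. Section 4 discusses extensions and open questions.

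**Notation.** We write $Q=A^TA$, with extreme eigenvalues $\mu\le L$, and $g(x)=\nabla f(x)$. For an index set $F$, the diagonal matrix $D_F$ keeps the coordinates in $F$ and zeroes the rest. The norm is Euclidean, $t_+=\max\{t,0\}$, and $e_i$ is a coordinate vector. We use standard properties of Hausdorff dimension $\dim_H$ [5]. It is countably stable, does not increase under Lipschitz maps, is at most the upper box dimension, and is superadditive on products.

## 2 Algorithms and Theory

### 2.1 Overview of the method

At a feasible point $x^k$, put $g^k=g(x^k)$ and

$$I^k=\{j:x_j^k=0,\ g_j^k>0\},\qquad F^k=\{1,\dots,n\}\setminus I^k,\qquad p^k=D_{F^k}g^k .$$

The variables in $I^k$ are *fixed* and the others are *free*. The projected gradient $p^k=p(x^k)$ vanishes exactly at $x^*$, and $\|p(\cdot)\|$ is lower semicontinuous on the orthant.

Given a positive definite scaling matrix $S^k$, let $q^k=S^kp^k$. The projected step with step-size $\beta$ is

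$$u^k_j(\beta)=-\min\{x_j^k,\beta q_j^k\}\quad(j\in F^k),\qquad u_j^k(\beta)=0\quad(j\in I^k).$$

Its first-order gain is

$$G_k(\beta)=-(g^k)^Tu^k(\beta)=\sum_j p_j^k\min\{x_j^k,\beta q_j^k\}. \tag{2.1}$$

> **Algorithm 1** (PQN-NNLS with the Armijo rule along the projection arc)
>
> Input: $A$, $b$, $x^0\ge0$, $S^0\succ0$, $\sigma>0$, $s\in(0,1)$, $\tau\in(0,\frac12)$. For $k=0,1,\dots$:
>
> 1. Compute $I^k$ and $p^k$. Stop if $p^k=0$.
> 2. Let $\beta_k=\sigma s^{\ell_k}$ be the first of $\sigma,\sigma s,\sigma s^2,\dots$ that satisfies (2.2).
> 3. Set $u^k=u^k(\beta_k)$ and $x^{k+1}=x^k+u^k$.
> 4. Obtain $S^{k+1}$ from (2.3), or set $S^{k+1}=S^k$.

### 2.2 Implementation details

#### 2.2.1 Line Search

The Armijo test of [10] is $f(x^k)-f(x^k+u^k(\beta))\ge\tau G_k(\beta)$. Since $f$ is quadratic, it is equivalent to

$$(1-\tau)G_k(\beta)\ge\tfrac12\|Au^k(\beta)\|^2. \tag{2.2}$$

In the *resampled* version, iteration $k$ replaces $\sigma$ by $\sigma_k=\sigma s^{\xi_k}$, where $\xi_k$ is uniform on $[0,1]$ and independent of the past.

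#### 2.2.2 Gradient Scaling

With $u=u^k$ and $w=Qu$, the BFGS update is

$$S^{k+1}=\Big(I-\frac{uw^T}{u^Tw}\Big)S^k\Big(I-\frac{wu^T}{u^Tw}\Big)+\frac{uu^T}{u^Tw}. \tag{2.3}$$

Step 4 may choose between its two options by any rule. In Theorems 1 and 2 we require the following.

**(S)** For some $\delta>0$, $S^{k+1}=S^k$ whenever both $\beta_k<\delta$ and $\|u^k\|<\delta$.

For example, (S) holds if the update is skipped when $u^Tw$ is below a positive tolerance. It also holds without skipping if $S^0=Q^{-1}$, because (2.3) leaves this matrix unchanged.

### 2.3 Convergence

Call a run *regular* if it stops at $x^*$, or if all of the following hold:

- $x^k\to x^*$;
- $I^k=\{j:x_j^*=0\}$ for large $k$;
- $f(x^k)-f(x^*)$ eventually decreases by a fixed factor less than one at every iteration.

An infinite run *jams* if $p^k\not\to0$.

The proof has three parts. Lemmas 1–4 reduce the problem to jams and describe them; they hold for the resampled version too, and do not use (S). Lemmas 5–7 show that a jam eventually follows a linear recursion whose step-sizes are coded by a Cantor set of dimension less than one. Lemma 8 shows that each code imposes a nontrivial analytic equation on the input.

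The first lemma is classical; see Fletcher [7].

**Lemma 1 (Bounded scaling).** *Let $[a,a']$ be the smallest interval containing $1$ and the spectrum of $Q^{1/2}S^0Q^{1/2}$. Any sequence of updates (2.3) with nonzero real vectors $u$ preserves $aQ^{-1}\preceq S^k\preceq a'Q^{-1}$.*

*Proof.* Let $v=Q^{1/2}u/\|Q^{1/2}u\|$ and $\hat S=Q^{1/2}S^kQ^{1/2}$. The update replaces $\hat S$ by $(I-vv^T)\hat S(I-vv^T)+vv^T$, whose spectrum stays in $[a,a']$. ∎

Thus $\lambda I\preceq S^k\preceq\Lambda I$, where $\lambda=a/L$ and $\Lambda=a'/\mu$.

**Lemma 2 (Descent).** *Let $C_k(\beta)=\{j:p_j^k>0,\ \beta q_j^k>x_j^k\}$. Then*

$$G_k(\beta)\ge\beta\|p^k\|\big(\lambda\|p^k\|-\Lambda\|D_{C_k(\beta)}p^k\|\big). \tag{2.4}$$

*The line search terminates with $u^k\ne0$. In an infinite run the iterates are bounded, $\sum_kG_k(\beta_k)<\infty$, and $u^k\to0$.*

*Proof.* By (2.1),

$$G_k(\beta)=\beta (p^k)^TS^kp^k-\sum_jp_j^k(\beta q_j^k-x_j^k)_+ . \tag{2.5}$$

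Only the indices in $C_k(\beta)$ give positive terms in the sum, which proves (2.4). Moreover,

$$\|u^k(\beta)\|\le\beta\Lambda\|p^k\|. \tag{2.6}$$

Since $p_j^k>0$ implies $x_j^k>0$, the set $C_k(\beta)$ is empty for small $\beta$. For small $\beta$, therefore, $G_k(\beta)>0$ and (2.2) holds. Whether $u^k(\beta)$ vanishes does not depend on $\beta>0$, so $u^k\neq0$. Finally,

$$f(x^k)-f(x^{k+1})\ge\tau G_k(\beta_k)\ge\tfrac{\tau\mu}2\|u^k\|^2,$$

and $f$ has bounded level sets. ∎

We record a consequence of (2.2) and (2.6), valid also along subsequences:

**(T)** Trial steps $\beta_k'\to0$ with $\liminf G_k(\beta_k')/\beta_k'>0$ satisfy (2.2) for all large $k$.

**Lemma 3 (Runs that do not jam).** *If $p^k\to0$, then $x^k\to x^*$. If also $x_j^*+g_j(x^*)>0$ for all $j$, the run is regular. For fixed $A$, this strict complementarity condition holds for all $b$ outside a finite union of hyperplanes.*

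*Proof.* By lower semicontinuity every limit point satisfies $p(x)=0$, so $x^k\to x^*$.

Assume strict complementarity. If $g_j(x^*)>0$, then $g_j^k>\|p^k\|$ for large $k$, so $j\in I^k$. The other variables stay away from zero and $q^k\to0$. Hence, for large $k$, no trial step reaches a bound, and

$$G_k(\beta)=\beta(p^k)^TS^kp^k,\qquad \|Au^k(\beta)\|^2\le \beta L\Lambda\, G_k(\beta).$$

It follows that $\beta_k\ge\beta_*:=s\min\{\sigma,1/(L\Lambda)\}$. On the optimal face, $\|p^k\|^2\ge2\mu(f(x^k)-f(x^*))$. Each step thus removes at least the fraction $2\tau\beta_*\lambda\mu$ of the gap.

If strict complementarity fails at $j$, let $P$ be the support of $x^*$. Then $b$ is orthogonal to the component of $Ae_j$ perpendicular to the columns indexed by $P$. That component is nonzero by full column rank, and there are finitely many pairs $(P,j)$. ∎

The first step of the next proof is a capture argument in the style of [1].

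**Lemma 4 (Structure of a jam).** *In a jam, $x^k\to\bar x$, $p^k\to\bar p\ne0$ and $\sum_k\beta_k<\infty$. The variables in*

$$J=\{j:\bar x_j=0<\bar p_j\}$$

*are positive for all large $k$. For large $k$ the trial step $\beta_k/s$ is rejected and $C_k(\beta_k/s)$ meets $J$. In particular, $J\ne\emptyset$.*

*Proof.* Let $\bar x$ be a limit point, and put $\bar g=g(\bar x)$ and $Z=\{j:\bar x_j=0<\bar g_j\}$. If $\bar x=x^*$, monotonicity of $f(x^k)$ and strong convexity give $x^k\to\bar x$.

Otherwise let $\varepsilon=\|p(\bar x)\|/2>0$. For every small $r$, the feasible points within distance $r$ of $\bar x$ satisfy

$$\|p(x)\|\ge\varepsilon,\qquad \|g(x)-\bar g\|\le\frac{\lambda\varepsilon}{2\Lambda},\qquad g_j(x)>0\ \ (j\in Z),\qquad x_j>0\ \text{ if }\bar x_j>0 .$$

While the iterates stay in this ball, a variable of $Z$ that reaches zero remains there. So at most $n$ steps bring such a variable to zero. For any other step with both endpoints in the ball, each $j\in C_k(\beta_k)$ has $\bar g_j\le0$. Then $\|D_{C_k(\beta_k)}p^k\|\le\|g^k-\bar g\|$, and (2.4) and (2.6) give

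$$G_k(\beta_k)\ge\tfrac12\lambda\beta_k\|p^k\|^2\ge\frac{\lambda\varepsilon}{2\Lambda}\|u^k\|.$$

Choose $k_0$ so that each of

$$\|x^{k_0}-\bar x\|,\qquad (n+1)\sup_{k\ge k_0}\|u^k\|,\qquad \frac{2\Lambda}{\lambda\varepsilon}\sum_{k\ge k_0}G_k(\beta_k)$$

is less than $r/4$. By induction the later iterates never leave the ball. Since $r$ is arbitrary, $x^k\to\bar x$.

Each variable in $Z$ is now eventually always zero or eventually always positive. Therefore $p^k$ converges. Its limit $\bar p$ is $\bar g$ with the variables of the first kind zeroed, and $J$ consists of those of the second kind. Since the run jams, $\bar p\ne0$.

For large $k$, each $j\in C_k(\beta_k)$ has $\bar x_j=0$ and $j\notin J$, and hence $\bar p_j\le0$. Thus $D_{C_k(\beta_k)}p^k\to0$. By (2.4), $\liminf G_k(\beta_k)/\beta_k>0$, so $\sum\beta_k<\infty$.

In particular, $\beta_k/s$ is tried and rejected for large $k$. If $C_k(\beta_k/s)$ missed $J$ infinitely often, the same estimate and (T) would show that this trial was accepted. ∎

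We next define the Cantor sets that code the step-sizes. For $0<\nu\le1$, let $W_\nu(N)$ be the set of words $\omega_1\cdots\omega_N$ of nonnegative integers such that

$$\sum_{j=\ell}^N\omega_js^{j-\ell+1}<\nu\qquad(1\le\ell\le N).$$

We call these sums the *suffix values*. Prefixes and suffixes of such words satisfy the same condition, so $|W_\nu(N)|$ is submultiplicative. Define

$$\Gamma(s,\nu)=\lim_{N\to\infty}\frac{\log|W_\nu(N)|}{N\log(1/s)}=\inf_N\frac{\log|W_\nu(N)|}{N\log(1/s)}. \tag{2.7}$$

Let $\Omega_\nu$ be the set of infinite sequences whose prefixes all lie in the sets $W_\nu(N)$. Put $\operatorname{dist}(\omega,\omega')=s^\ell$, where $\ell$ is the first position at which the sequences differ. For $\nu<1$, the map $\omega\mapsto\sum\omega_\ell s^\ell$ embeds $\Omega_\nu$ in $\mathbb R$ in a bi-Lipschitz way.

Sets of this kind are familiar from expansions in non-integer bases [13] and from expanding maps with holes [16]. We prove the facts we need.

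**Lemma 5 (Digit sets).** *For $0<\nu<1$, the Hausdorff and upper box dimensions of $\Omega_\nu$ equal $\Gamma(s,\nu)$, and $\Gamma(s,\nu)<1$. The function $\Gamma(s,\cdot)$ is continuous, is positive exactly when $\nu>s$, and tends to $1$ as $\nu\to1$.*

*Proof.* All digits are less than $1/s$. Choose $s'\in(s,1)$ with

$$\tilde\nu:=\nu+\frac1s\Big(\frac{s'}{1-s'}-\frac s{1-s}\Big)<1 .$$

Computed with $s'$ in place of $s$, all suffix values of words in $W_\nu(N)$ are less than $\tilde\nu$. Distinct words therefore give numbers $\sum\omega_j(s')^j\in[0,1)$ that differ by at least $(1-\tilde\nu)(s')^N$. Hence $\Gamma(s,\nu)\le\log s'/\log s<1$.

Covering by cylinders bounds the upper box dimension by $\Gamma(s,\nu)$. For a lower bound, let

$$\nu\le\nu'\le\min\{1,\ \nu+(1-s)s^N\}.$$

Turn each word of $W_{\nu'}(N)$ into a block by lowering its last nonzero digit by one, if it has one, and appending a zero. This map is at most $(N+1)$-to-one.

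Every finite concatenation of blocks has suffix values less than $\nu$. To see this, induct from the right. Consider a suffix that starts with the last $t$ digits of a modified word, followed by the appended zero and then by blocks of total value $V<\nu$. If those $t$ digits were all zero before modification, the value is $s^{t+1}V<\nu$. Otherwise it is less than $\nu'-s^t+s^{t+1}\le\nu$.

Thus $\Omega_\nu$ contains all infinite concatenations of blocks. This self-similar subset gives

$$\Gamma(s,\nu)\ge\dim_H\Omega_\nu\ge\frac{N\,\Gamma(s,\nu')-\log(N+1)/\log(1/s)}{N+1}.$$

Letting $N\to\infty$ proves the dimension formula. Together with monotonicity, it also proves continuity on $(0,1]$.

If $\nu\le s$, only zero digits are allowed. If $\nu>s$, choose $N$ with $s/(1-s^N)<\nu$; the digits at multiples of $N$ may then be $0$ or $1$ freely. Finally, greedy expansion approximates each number in $[0,1)$ from below, within $s^N$, by the value of a word in $W_1(N)$. So $\Gamma(s,1)\ge1$, and continuity gives the stated limit. ∎

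For $K>1$, put

$$\nu_K=\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2.$$

In a jam, write $T_k=\sum_{l\ge k}\beta_l$. Under (S), Lemma 4 shows that $S^k$ equals a constant matrix $S$ for large $k$. In the next three lemmas $\sigma$ is not resampled.

**Lemma 6 (Step-sizes in a jam).** *Assume (S), and consider a jam in which $S$ has condition number at most $K$. Let $\nu\in(\nu_K,1)$. For all large $k_0$, the exponents $\ell_k$, $k\ge k_0$, are positive and nondecreasing, and the counts*

$$\omega_\ell=\#\{k\ge k_0:\ell_k=\ell\}$$

*form a sequence in $\Omega_\nu$.*

*Proof.* Put $\bar q=S\bar p$, $c_1=\sum_{j\in J}\bar p_j\bar q_j$ and $c_2=\sum_{j\notin J}\bar p_j\bar q_j$. Then $c_1+c_2>0$.

We use the angle form of the Kantorovich inequality [9]. A positive definite matrix of condition number at most $K$ turns a vector through an angle at most $\arcsin\frac{K-1}{K+1}$. Apply this to $S$, and to the diagonal matrix $D$ with entries $\nu_K$ on $J$ and $1$ elsewhere. Since

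$$\Big(\frac{K-1}{K+1}\Big)^2+\Big(\frac{1-\nu_K}{1+\nu_K}\Big)^2=1,$$

the angle between $D\bar p$ and $S\bar p$ is at most $\pi/2$. That is, $\nu_Kc_1+c_2\ge0$. As $\nu$ lies strictly between $\nu_K$ and $1$, we obtain $\nu c_1+c_2>0$.

For $j\in J$ and large $k$,

$$x_j^k=\sum_{l\ge k}\beta_lq_j^l=T_k(\bar q_j+o(1)),$$

so $\bar q_j\ge0$. Uniformly for $0<\beta\le T_k/\nu$, the $j$th term of (2.1) is therefore at least $\beta(\nu\bar p_j\bar q_j-o(1))$.

For $j\notin J$, the term is at least $\beta(\bar p_j\bar q_j-o(1))$. Indeed, either $\bar x_j>0$ and the minimum is $\beta q_j^k$; or $\bar p_j<0$ and the minimum is at most $\beta q_j^k$; or $\bar p_j=0$ and the term is $o(\beta)$. Hence

$$G_k(\beta)/\beta\ge\nu c_1+c_2-o(1)\qquad(0<\beta\le T_k/\nu).$$

The trial $\beta_k/s$ is rejected, so (T) gives $T_k<\nu\beta_k/s$ for large $k$. Thus $\beta_{k+1}<\beta_k/s$, which means $\ell_{k+1}\ge\ell_k$.

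At the first $k\ge k_0$ with $\ell_k=\ell$, the same inequality reads $\sum_{j\ge\ell}\omega_js^{j-\ell+1}<\nu$. If $\omega_\ell=0$, this sum is $s$ times the next one. ∎

Degenerate variables might enter and leave the fixed set infinitely often. The next lemma shows that this has no effect on the recursion. Its proof adapts the order-by-order reasoning used to exclude Zeno behavior in complementarity systems [15].

**Lemma 7 (Linear tail).** *Assume (S). In a jam there are index sets $F\supseteq R\supseteq J$ such that, with $B=D_RSD_F$,*

$$x^{k+1}=x^k-\beta_kBg(x^k)\qquad\text{for all large }k. \tag{2.8}$$

*Proof.* Let $F$ contain the variables that are free infinitely often, and $R$ those that are positive infinitely often. Call $j$ *$g$-critical* if $g_j^k$ does not eventually keep one strict sign. Define *$q$-critical* in the same way using $q_j^k$.

If $g_j^k<0$ eventually, then $j$ is eventually always free. If $g_j^k>0$ eventually, then once fixed it stays fixed. So for large $k$,

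$$|p_j^k-(D_Fg^k)_j|\le|g_j^k|,\quad\text{and the left side is zero unless $j$ is $g$-critical.} \tag{2.9}$$

If $q_j^k>0$ eventually, a zero variable stays zero. If $q_j^k<0$ eventually, a positive variable stays positive. So for large $k$,

$$|u_j^k+\beta_k(D_Rq^k)_j|\le\beta_k|q_j^k|,\quad\text{and the left side is zero unless $j$ is $q$-critical.} \tag{2.10}$$

Define $h_0^k=1$ and $h_{r+1}^k=\sum_{l\ge k}\beta_lh_r^l$. Induction and comparison with an integral give $T_k^r/r!\le h_r^k\le T_k^r$. For large $k$, the series

$$y^k=\bar x+\sum_{r\ge1}h_r^k(BQ)^{r-1}Bg(\bar x)$$

converges, tends to $\bar x$, and satisfies (2.8) with $y$ in place of $x$.

Put $\alpha^k=g(y^k)$, $\chi^k=SD_F\alpha^k$ and $z^k=x^k-y^k$. Each coordinate of $\alpha^k$ or $\chi^k$ is a series $\sum_r\gamma_rh_r^k$ whose coefficients grow at most geometrically. If $\gamma_r$ is the first nonzero coefficient, the series equals $\gamma_rh_r^k(1+o(1))$.

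From (2.9) and (2.10), for some constant $C$,

$$\|q^k-\chi^k\|\le C\Big(\|z^k\|+\sum_{j\ g\text{-critical}}|\alpha_j^k|\Big), \tag{2.11}$$

$$\|z^{k+1}-z^k\|\le C\beta_k\Big(\|z^k\|+\sum_{j\ g\text{-critical}}|\alpha_j^k|+\sum_{j\ q\text{-critical}}|\chi_j^k|\Big). \tag{2.12}$$

We show by induction that $z^k=o(T_k^N)$ for every $N$. This is clear for $N=0$. Assume it for $N$.

If $j$ is $g$-critical, the coefficients of $\alpha_j^k$ up to order $N$ vanish. Otherwise $g_j^k=\alpha_j^k+o(T_k^N)$ would eventually keep one strict sign. By (2.11), $q^k=\chi^k+o(T_k^N)$. The same reasoning now shows that the coefficients of $\chi_j^k$ up to order $N$ vanish for each $q$-critical $j$. Summing (2.12) gives $z^k=o(T_k^{N+1})$.

All coefficients of these critical series therefore vanish, and (2.12) reduces to $\|z^{k+1}-z^k\|\le C\beta_k\|z^k\|$. Since $z^k\to0$,

$$\sup_{l\ge k}\|z^l\|\le CT_k\sup_{l\ge k}\|z^l\|.$$

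Thus $z^k=0$ as soon as $CT_k<1$. ∎

We now let the input vary, in one of two settings.

- **Setting I.** The parameter is $\theta=(\sigma,b)$, and $A,x^0,S^0,s,\tau$ are fixed.
- **Setting II.** The parameter is $\theta=(A,b)$, with $m\ge n$. Here $S^0=I$, and $\sigma\in(0,2]$, $x^0$, $s$, $\tau$ are fixed.

In both cases write $\theta\in\mathbb R^M$.

Given a jam and $\nu$ as in Lemma 6, choose $k_0$ so that Lemmas 6 and 7 apply from $k_0$ on, with $S^k=S$. The *record* of the jam consists of:

- the integer $k_0$, the sets $F$ and $R$, and one index $i\in J$;
- for each $k<k_0$, the exponent $\ell_k$, the set $F^k$, the support $R^k\subseteq F^k$ of $x^{k+1}$, and whether (2.3) was applied.

There are countably many records.

A record can be *replayed* at other values of $\theta$. For $k<k_0$, ignore all tests and set

$$x^{k+1}=D_{R^k}\big(x^k-\sigma s^{\ell_k}S^kD_{F^k}g(x^k)\big), \tag{2.13}$$

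applying (2.3) at the recorded times. The resulting $x^{k_0}$ and $S^{k_0}$ are rational functions of $\theta$.

Let $U\subseteq\mathbb C^M$ be the set where $\det Q$ and all the successive denominators $u^TQu$ are nonzero. It contains the parameter of the original jam. It is therefore the complement of the zero set of a nonzero polynomial. In particular, $U$ is connected and its real points are dense in $\mathbb R^M$.

For $\omega\in\Omega_\nu$, continue the replay by (2.8), using each step-size $\sigma s^\ell$ exactly $\omega_\ell$ times. With $\hat x=Q^{-1}A^Tb$ and $B=D_RS^{k_0}D_F$, the $i$th coordinate of the limit is

$$X_\omega(\theta)=e_i^T\Big[\hat x+\prod_{\ell\ge1}(I-\sigma s^\ell BQ)^{\omega_\ell}\,(x^{k_0}-\hat x)\Big].$$

The product converges locally uniformly, so $X_\omega$ is holomorphic on $U$. On compact subsets of $U$,

$$|X_\omega-X_{\omega'}|\le C\operatorname{dist}(\omega,\omega'). \tag{2.14}$$

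By Cauchy's estimates, (2.14) also holds for each partial derivative, with its own constant.

**Lemma 8 (A nontrivial equation).** *Assume (S). In either setting, let a jam at $\theta_0$ have a given record and digit sequence $\omega$. Then $X_\omega(\theta_0)=0$, but $X_\omega$ is not identically zero on $U$.*

*Proof.* The first claim says that $\bar x_i=0$.

For the second, put $F^k=F$ and $R^k=R$ for $k\ge k_0$. Let $k_1$ be the least index such that $i\in R^k$ for all $k\ge k_1$. In every replay, $x_i^{k_1}$ is the same nonnegative number: it is $x_i^0$ if $k_1=0$, and zero otherwise. Moreover,

$$X_\omega=x_i^{k_1}-\sum_{k\ge k_1}\sigma s^{\ell_k}\big(S^kD_{F^k}g(x^k)\big)_i . \tag{2.15}$$

At real points of $U$, Lemma 1 applies to the replay.

*Setting I.* Let $\Sigma=\sum_ks^{\ell_k}<\infty$. For $\sigma>0$, equations (2.8) and (2.13) give

$$\|x^k\|\le e^{\sigma\Sigma\Lambda L}\big(\|x^0\|+\sigma\Sigma\Lambda\|A^Tb\|\big).$$

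Take $t$ large, $\sigma>0$ small and $\|A^Tb-te_i\|<1$. These conditions define a nonempty open set, because $A^T$ is surjective. The set therefore meets $U$. At such a point,

$$\|g(x^k)+te_i\|\le\frac{\lambda t}{2\Lambda}\qquad\text{for all }k.$$

For $k\ge k_1$ we have $i\in F^k$, and so

$$-\big(S^kD_{F^k}g(x^k)\big)_i\ge tS^k_{ii}-\lambda t/2>0 .$$

By (2.15), $X_\omega>0$.

*Setting II.* Choose $A_0$ with $A_0^TA_0=I$. Let real points of $U$ tend to $(A_0,tA_0e_i)$. By Lemma 1, all the matrices $S^k$ tend to $I$. Thus $X_\omega$ tends to the limit of the scalar recursion

$$x_i^{k+1}-t=(1-\beta_k)(x_i^k-t),\qquad k\ge k_1.$$

That limit is $(1-\Pi)t+\Pi x_i^{k_1}$, where $\Pi=\prod_{k\ge k_1}(1-\beta_k)$. Since $0<\beta_k\le2$ and $\beta_k\to0$, we have $|\Pi|<1$. The limit is positive for large $t$. ∎

We can now prove the main result.

**Theorem 1 (Generic convergence).** *Fix $A$ of full column rank, $x^0\ge0$, $S^0\succ0$, $s\in(0,1)$ and $\tau\in(0,\frac12)$. Assume (S). Let $K>1$ bound the condition numbers of the scaling matrices in all runs; any $K>1$ with $K\ge\Lambda/\lambda$ will do. Then the pairs $(\sigma,b)\in(0,\infty)\times\mathbb R^m$ for which Algorithm 1 is not regular form a set of Hausdorff dimension at most*

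$$m+\Gamma(s,\nu_K)<m+1 .$$

*In particular, this set has Lebesgue measure zero.*

*Proof.* Here $M=m+1$. By Lemma 3, the irregular runs that do not jam lie in a set of dimension at most $m$. It remains to bound the jams.

Fix $\nu\in(\nu_K,1)$, and consider a jam with parameter $\theta_0$ and digits $\omega\in\Omega_\nu$. By Lemma 8 and connectedness of $U$, the function $X_\omega$ vanishes to finite order at $\theta_0$. Hence there are a partial derivative $Y_\omega=\partial^\alpha X_\omega$, possibly of order zero, and a coordinate $j$ such that

$$Y_\omega(\theta_0)=0,\qquad\partial_jY_\omega(\theta_0)\ne0 .$$

There are countably many choices of the record, of $\alpha$ and of $j$. Fix one, and let

$$\mathcal Z=\{(\theta,\omega)\in(U\cap\mathbb R^M)\times\Omega_\nu:\ Y_\omega(\theta)=0,\ \partial_jY_\omega(\theta)\ne0\}.$$

By (2.14), each point of $\mathcal Z$ has a neighborhood, the product of a cube and a cylinder, on which $\partial_jY$ has one sign and is bounded away from zero. For two points of $\mathcal Z$ in this neighborhood, the mean value theorem and (2.14) give

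$$|\theta_j-\theta_j'|\le C\big(\|\theta_{-j}-\theta'_{-j}\|+\operatorname{dist}(\omega,\omega')\big),$$

where $\theta_{-j}$ omits coordinate $j$.

The corresponding parameters are thus a Lipschitz image of a subset of $(\text{a cube in }\mathbb R^{M-1})\times\Omega_\nu$. By Lemma 5, their dimension is at most $M-1+\Gamma(s,\nu)$. Countably many such neighborhoods cover $\mathcal Z$, so the same bound holds for the set of all jamming parameters. Let $\nu\downarrow\nu_K$ and use the continuity of $\Gamma$. ∎

The next theorem allows the customary choices $\sigma=1$ and $S^0=I$.

**Theorem 2 (Almost every problem).** *Fix $m\ge n$, $x^0\ge0$, $S^0=I$, $\sigma\in(0,2]$, $s\in(0,1)$ and $\tau\in(0,\frac12)$. Assume (S). Then Algorithm 1 is regular for Lebesgue-almost every $(A,b)$.*

*Proof.* Almost every $A$ has full column rank. By Lemma 3 and Fubini's theorem, almost every $(A,b)$ is strictly complementary.

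For each integer $K\ge2$, apply the proof of Theorem 1 in Setting II to the jams whose final scaling matrix has condition number at most $K$. Their parameters have dimension at most $M-1+\Gamma(s,\nu_K)<M$. The union over $K$ is a null set. ∎

Resampling removes the need for both (S) and genericity of the data.

**Theorem 3 (Resampled steps).** *Let $A$ have full column rank, and let $b$ and the other inputs be arbitrary. Allow any rule in Step 4, including an update at every iteration. With probability one, the resampled method stops at $x^*$ or converges to it. If $x^*$ is strictly complementary, the run is regular with probability one.*

*Proof.* By Lemma 3 it suffices to exclude jams. In a jam, put

$$t_k=\min\{x_j^k/q_j^k:\ j\in J,\ q_j^k>0\}.$$

Lemma 4 gives $\beta_k<t_k<\beta_k/s$ for large $k$, so $t_k\to0$.

Let $\eta=\lambda/(2\Lambda)$ and $\beta\in[t_k,(1+\eta)t_k]$. In the sum in (2.5), the indices in $J$ contribute at most

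$$(\beta-t_k)\|p^k\|\|q^k\|\le\tfrac12\beta\lambda\|p^k\|^2.$$

The other indices contribute at most $o(\beta)$, as in Lemma 4. By (T), every such $\beta$ satisfies (2.2) for large $k$. Since $\beta_k<t_k$, the grid $\sigma_ks^{\mathbb Z}$ must miss $[t_k,(1+\eta)t_k]$ for all large $k$.

For a prescribed set $J$, the number $t_k$ is determined before $\xi_k$ is drawn. When it is finite and positive, the grid meets this interval with conditional probability

$$\min\Big\{1,\frac{\log(1+\eta)}{\log(1/s)}\Big\}>0.$$

Missing it at all times from a prescribed index on has probability zero. Take the countable union over that index and $J$. ∎

### 2.4 Relationship to Other Methods

For diagonal scaling every term of (2.1) is nonnegative. With off-diagonal scaling, the variables outside $J$ can move uphill, because the first-order decrease is carried by variables that are about to reach zero. Bertsekas's tolerance [3] prevents this by scaling such variables diagonally, and gives convergence on every instance.

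Our results explain what happens without that tolerance. Backtracking usually overshoots the bound, after which the offending variable is fixed. A jam must avoid this at every sufficiently small scale, and Lemma 6 measures how restrictive that requirement is.

## 3 Sharpness

The example below uses $S^0=Q^{-1}$, an initialization permitted in [10]. It is a run of the method with an update after every step, and it also satisfies (S).

**Theorem 4 (The dimension is attained).** *Let $m\ge n\ge2$, $K>1$, $0<s<\nu_K$ and $\tau\in(0,\frac12)$. There is a matrix $A$ such that $Q$ has condition number $K$ and the following holds for $S^0=Q^{-1}$ and $x^0=(1,\dots,1)^T$. The pairs $(\sigma,b)$ for which Algorithm 1 converges to a non-optimal point form a set of Hausdorff dimension exactly $m+\Gamma(s,\nu_K)$.*

*Proof.* Since $S^k=Q^{-1}$ for all $k$, Theorem 1 gives the upper bound.

For the lower bound, choose $A$ with

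$$Q=\begin{pmatrix}1&\vartheta\\ \vartheta&1\end{pmatrix}\oplus I_{n-2},\qquad\vartheta=\frac{K-1}{K+1}=\frac{2\sqrt{\nu_K}}{1+\nu_K}.$$

For a vector $v$ with $v_1=1$, put $c_1=(Qv)_1$ and $c_2=\sum_{j\ge2}v_j(Qv)_j$. At $v=(1,-\sqrt{\nu_K},0,\dots,0)^T$,

$$Qv=\frac{1-\nu_K}{1+\nu_K}\,(1,\sqrt{\nu_K},0,\dots,0)^T,\qquad c_2=-\nu_Kc_1 .$$

Fix $\nu\in(s,\nu_K)$. By continuity there is a bounded open box of vectors $(v_2,\dots,v_n)$, all with negative entries, on which

$$c_1>0,\qquad(Qv)_2>0,\qquad\nu c_1+c_2<0 .$$

Take $v$ from this box, $\sigma\in(\frac12,1)$, and $\omega\in\Omega_\nu$ with infinitely many nonzero digits. List the numbers $\sigma s^\ell$, each repeated $\omega_\ell$ times, in nonincreasing order as $\beta_0,\beta_1,\dots$. Then $T_k\le\nu\beta_k/s$. Put

$$\pi_k=\prod_{l<k}(1-\beta_l),\qquad\pi=\lim_k\pi_k\in(0,1),\qquad\rho=\frac1{1-\pi},\qquad\hat x=x^0-\rho v .$$

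Choose any $b$ with $Q^{-1}A^Tb=\hat x$. We claim that the algorithm takes the step-sizes $\beta_k$ and produces

$$x^k=\hat x+\pi_k\rho v.$$

At this point $x_1^k=\rho(\pi_k-\pi)>0$, and the other coordinates are at least $1$. So all variables are free and $q^k=\pi_k\rho v$. Only the first coordinate decreases along the arc. It reaches zero at

$$t_k=1-\prod_{l\ge k}(1-\beta_l)\in(\beta_k,T_k].$$

Consequently,

$$G_k(\beta)=\pi_k^2\rho^2\big(c_1\min\{t_k,\beta\}+c_2\beta\big). \tag{3.1}$$

If $\beta\ge\beta_k/s$, then $t_k\le\nu\beta$. Thus $G_k(\beta)<0$, and the trial is rejected. The trial $\beta_k$ is an unprojected Newton step with step-size less than one, which satisfies (2.2) because $\tau<\frac12$. This proves the claim. The limit has a positive second coordinate and $g_2=\pi\rho(Qv)_2>0$, so it is not optimal.

It remains to measure this family. The vector $\hat x$ determines $\rho=1-\hat x_1$, $v$ and $\pi$ in a Lipschitz way, and $\pi$ is bounded away from zero. With $\varphi(t)=-\log(1-t)$,

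$$-\log\pi=\sum_\ell\omega_\ell\,\varphi(\sigma s^\ell).$$

This sum is Lipschitz in $\sigma$, uniformly in $\omega$. By convexity, $\varphi(\sigma s^j)\le s^{j-\ell}\varphi(\sigma s^\ell)$ for $j>\ell$. So if two digit sequences first differ at $\ell$, their sums for the same $\sigma$ differ by at least

$$(1-\nu)\varphi(\sigma s^\ell)\ge\tfrac12(1-\nu)s^\ell.$$

Hence $(\sigma,v,\omega)$ is a Lipschitz function of $(\sigma,\hat x)$.

We excluded only countably many digit sequences. By Lemma 5, the pairs $(\sigma,\hat x)$ therefore have dimension at least $1+(n-1)+\Gamma(s,\nu)$. The choice of $b$ adds $m-n$ dimensions. Let $\nu\uparrow\nu_K$. ∎

**Example.** Take $s=\frac12$ and $K=100$, so that $\nu_K=81/121$. The admissible words are the binary words with no two consecutive ones. The largest possible dimension of the failure set is therefore

$$m+\log_2\frac{1+\sqrt5}2\approx m+0.694.$$

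For any fixed $s$, this largest dimension tends to $m+1$ as $K\to\infty$.

**Remark.** The other step rule in [10], limited minimization with a fixed inner step $\beta$, admits no theorem like Theorem 1. In the construction above, let $\rho$ be any number greater than $1/(\nu\beta)$. Then $t_0=1/\rho$, and (3.1) gives $G_0(\beta)<0$. The segment searched by that rule points uphill, so the method never leaves the non-optimal point $x^0$. This happens on an open set of right-hand sides.

## 4 Discussion and Future work

For full-rank problems, and with updates skipped on very short steps, the Armijo version of PQN-NNLS converges outside a null set of inputs. We have found the sharp bound on the Hausdorff dimension of that set in the variables $(\sigma,b)$. The linear rate is eventual. We do not bound the length of the initial phase, and we do not claim superlinear convergence.

### 4.1 Extensions

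The proofs of Theorems 1–3 use only two properties of the update: it is rational, and it preserves the bounds of Lemma 1. They therefore apply also to the DFP update [8, 14]. For DFP, the inverse of $Q^{1/2}S^kQ^{1/2}$ obeys the recursion in the proof of Lemma 1, which gives the same bounds.

### 4.2 Future Work

We do not know whether (S) can be removed from Theorems 1 and 2. With infinitely many updates in a jam, the limit of a replay need not be analytic, and our argument for finite order of vanishing no longer applies. Rank-deficient matrices and quantitative bounds on the probability of a long near-jam are also open.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16(2):531–547, 2005.

[2] D. P. Bertsekas. On the Goldstein–Levitin–Polyak gradient projection method. *IEEE Trans. Automat. Control*, 21(2):174–184, 1976.

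[3] D. P. Bertsekas. Projected Newton methods for optimization problems with simple constraints. *SIAM J. Control Optim.*, 20(2):221–246, 1982.

[4] P. H. Calamai and J. J. Moré. Projected gradient methods for linearly constrained problems. *Math. Programming*, 39:93–116, 1987.

[5] K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*. Wiley, second edition, 2003.

[6] M. W. Ferry, P. E. Gill, E. Wong and M. Zhang. Projected-search methods for bound-constrained optimization. arXiv:2110.08359, 2021.

[7] R. Fletcher. A new approach to variable metric algorithms. *Computer J.*, 13(3):317–322, 1970.

[8] R. Fletcher and M. J. D. Powell. A rapidly convergent descent method for minimization. *Computer J.*, 6(2):163–168, 1963.

[9] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.

[10] D. Kim, S. Sra and I. S. Dhillon. A new projected quasi-Newton approach for the nonnegative least squares problem. Technical Report TR-06-54, The University of Texas at Austin, 2006.

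[11] D. Kim, S. Sra and I. S. Dhillon. Tackling box-constrained optimization via a new projected quasi-Newton approach. *SIAM J. Sci. Comput.*, 32(6):3548–3563, 2010.

[12] A. Neumaier, B. Azmi and M. Kimiaei. An active set method for bound-constrained optimization. *Optim. Methods Softw.*, 39(6):1216–1240, 2024.

[13] W. Parry. On the β-expansions of real numbers. *Acta Math. Acad. Sci. Hungar.*, 11:401–416, 1960.

[14] J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, second edition, 2006.

[15] J. Shen and J.-S. Pang. Linear complementarity systems: Zeno states. *SIAM J. Control Optim.*, 44(3):1040–1066, 2005.

[16] M. Urbański. On Hausdorff dimension of invariant sets for expanding maps of a circle. *Ergodic Theory Dynam. Systems*, 6:295–309, 1986.

[17] H. Wu and Y. Xie. A study on two-metric projection methods. arXiv:2409.05321, 2024.

[18] Y. Xie and S. J. Wright. Complexity of a projected Newton-CG method for optimization with bounds. arXiv:2103.15989, 2021.
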